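\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Pst}{\mathbb P_{\rm st}}
\newcommand{\ex}[1]{[\![#1]\!]}

\begin{document}

\title{Reluctant pioneers: how a social norm emerges in a diverse population at low noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how cooperation arises by chance in the public-goods model of Tessone, S\'anchez and Schweitzer, where agents differ in their sensitivity to a social norm and follow the logit rule. This kind of diversity breaks detailed balance. We nevertheless obtain, for every finite population, the low-noise exponents of the stationary distribution at all levels of cooperation that require no contrarians. The formula also holds when the noise vanishes and the population grows at any relative speed, provided that the sensitivities are bounded and their limiting law is continuous, with finitely many equilibria. If this law has a density and the shortage of willing cooperators has a single peak below the tipping point, we find the order in which agents adopt the norm. Unlike a threshold cascade, the rise begins with the \emph{least} sensitive members of the critical mass. We also prove that, at low noise, no population without contrarians sustains cooperation under a weaker norm than a homogeneous one with the same mean sensitivity. Finally, for uniform sensitivities, low noise and adiabatic driving, we locate the resonance exactly. For a range of norm strengths it occurs at two or more degrees of diversity.
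\end{abstract}

\section{Introduction}

Threshold models of collective behavior come with a familiar story \cite{granovetter}. The agents who are easiest to persuade act first, their example recruits the next ones, and so on. Tessone, S\'anchez and Schweitzer \cite{tss} give this interpretation to the diversity-induced resonance that they found in an economic model of social norms \cite{spichtig}. In that model, free-riders suffer a pressure proportional to the fraction of cooperators, and each agent weighs this pressure with her own sensitivity.

In this paper we ask who goes first when no external signal is applied. A finite population of free-riders eventually crosses its tipping point through an accumulation of mistakes. Whose mistakes are they? The answer determines how long free-riding lasts, and which equilibrium prevails in the long run.

If agents differed in their costs, the logit dynamics would have a Gibbs measure \cite{blume}, and the question would belong to the theory of the random-field Curie--Weiss model \cite{bbi}. Work on symmetric random couplings \cite{bhm} and on threshold games with an exact potential \cite{neary} also rests on reversibility. Different sensitivities destroy it. The long-run states are then characterized by a minimization over trees on all $2^N$ configurations, and they need not optimize a weighted potential \cite{afn}. Local potentials give sufficient conditions \cite{okada}. Explicit solutions are known for coordination games played by one or two classes of identical agents \cite{staudigl,ss,hwang}. We know of none for an arbitrary distribution of sensitivities.

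We give such a solution in the limit of low noise. Under a regularity assumption it holds however this limit is combined with that of a large population; for identical agents the order of limits was studied in Ref.~\cite{sandholm}. Under a further single-peak assumption, the order of adoption obeys a mirror law. The most sensitive agents wait, and the first steps are taken by agents who would willingly cooperate only near the tipping point. The reason is that the pressure is small at the beginning, so that an early mistake costs everybody nearly the same. A high sensitivity is more useful later.

Two earlier ideas are close to this one. In contract theory, a principal who subsidizes coordination targets the agents who depend least on the others \cite{sakovics,bernstein,chan}. Here the order is selected by noise, and it is not a monotone ranking. Second, our cheapest paths solve an assignment problem whose cost is concave in logarithmic coordinates. Uncrossing, layers and mirror pairings are known for such problems \cite{aggarwal,mccann,boerma}, and we borrow them. Our contribution is to prove that they govern the stochastic process, and to deduce its stationary state, a sharp limit on the benefit of diversity, and its response to slow driving.

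Section~\ref{sec:model} defines the model. Section~\ref{sec:results} states the results, first without and then with driving. Section~\ref{sec:proofs} contains the proofs, and Sec.~\ref{sec:discussion} discusses their meaning and scope.

\section{Model}\label{sec:model}

\subsection{Model definition}

Each of $N\ge2$ agents either cooperates, $\sigma_i=1$, or free-rides, $\sigma_i=0$. Let $n$ be the fraction of cooperators. As in Ref.~\cite{tss}, the utility of agent $i$ is
\[
u_i=-c\,\sigma_i+r\,n-(1-\sigma_i)\,\alpha\theta_i n ,
\]
where $\alpha>0$ is the strength of the norm and $\theta_i$ is her sensitivity. We take the net cost $c-r/N>0$ as the unit of utility and write $x_l=l/N$. When $l$ other agents cooperate, agent $i$ gains $\alpha\theta_ix_l-1$ by cooperating.

We label the agents so that $\theta_1\ge\dots\ge\theta_N$. The \emph{threshold} of agent $i$ is
\[
t_i=1/(\alpha\theta_i)\quad\text{if }\theta_i>0,\qquad t_i=\infty\quad\text{otherwise},
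\]
with the convention $x/\infty=0$. Agents with $\theta_i<0$ are \emph{contrarians}, and $N_+$ is the number of the others. We denote by $S_k$ the state in which exactly the agents $1,\dots,k$ cooperate.

\subsection{Logit dynamics}

Agents revise their actions at the rings of independent Poisson clocks of rate one. A revising agent who sees $l$ other cooperators chooses to cooperate with probability
\[
\bigl(1+\exp[-\beta(\alpha\theta_ix_l-1)]\bigr)^{-1}.
\]
We write $\Pst$ for the stationary law. Consider the cycle in which $i$ joins the cooperators, $j$ joins, $i$ leaves and $j$ leaves. The products of the forward and backward rates have ratio $e^{\beta\alpha(\theta_j-\theta_i)/N}$. Thus any diversity makes the process irreversible.

The \emph{waste} of a move \cite{afn} is the positive part of the utility that the mover loses. A move of waste $w$ has a rate between $\frac12e^{-\beta w}$ and $e^{-\beta w}$. In the presence of $l$ other cooperators, leaving has waste $(x_l/t_i-1)_+$. Joining has waste at least $(1-x_l/t_i)_+$, with equality unless $i$ is a contrarian.

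\section{Results}\label{sec:results}

\subsection{Setup}

We consider two limits. In the first, the population is fixed and arbitrary, and $\beta\to\infty$. In the second, called the \emph{joint limit}, $\min(\beta,N)\to\infty$ along a \emph{regular} sequence of populations. This means that the sensitivities are uniformly bounded, that their empirical laws converge weakly to a law $g$, and that
\[
G(x)=g\{\theta:\alpha\theta x\ge1\},\qquad x\ge 0,
\]
is continuous and has finitely many fixed points $0=e_0<\dots<e_q$.

The quantity $G(x)$ is the fraction of agents willing to cooperate at level $x$. The $e_p$ are the equilibria, and $e_1$, if it exists, is the tipping point. We set $k_p=\#\{i:t_i\le e_p\}$, so that $k_p/N\to e_p$. The agents $1,\dots,k_1$ form the \emph{critical mass}.

For $j\le k$ we define the costs of going up and down,
\begin{align}
U(j,k)&=\frac1N\min_\rho\sum_{l=j}^{k-1}\Bigl(1-\frac{x_l}{t_{\rho(l)}}\Bigr)_+ ,\label{eq:U}\\
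D(j,k)&=\frac1N\sum_{i=j+1}^{k}\Bigl(\frac{x_{i-1}}{t_i}-1\Bigr)_+ .\label{eq:D}
\end{align}
The minimum runs over all orders of adoption, that is, all bijections $\rho$ from $\{j,\dots,k-1\}$ to $\{j+1,\dots,k\}$.

\subsection{Dynamics in the unforced model}

\subsubsection{Model without diversity}

If all $\theta_i=\Theta>0$, the process is reversible. A state with $k$ cooperators has weight $\exp[\beta\sum_{l<k}(\alpha\Theta x_l-1)]$, and the exponent is convex in $k$. As $\beta\to\infty$, everybody therefore cooperates if
\begin{equation}\label{eq:hom}
\alpha\Theta>\frac{2N}{N-1},
\end{equation}
and everybody free-rides under the opposite strict inequality. This standard case is our reference.

\subsubsection{Model with diversity}

The minimization in Eq.~(\ref{eq:U}) can be carried out. For $x\ge0$, define the shortage of willing agents by
\[
H_{jk}(x)=\#\{l: j\le l<k,\ x_l\le x\}-\#\{i: j<i\le k,\ t_i\le x\}.
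\]
Give an interval $[u,v)$, with $0\le u<v\le\infty$, the price $1-u/v$. Let $\kappa(E)$ be the least total price of a finite cover of $E$ by such intervals.

\begin{proposition}\label{prop}
For every population, $\displaystyle U(j,k)=\frac1N\sum_{h\ge1}\kappa\bigl(\{H_{jk}\ge h\}\bigr)$.
\end{proposition}

The order can matter greatly. Take $t_i=i/N$, which is Granovetter's ladder of thresholds shifted so that it has no instigator. Adoption in order of decreasing sensitivity wastes $\sum_i1/i\sim\ln N$. If the least sensitive agent goes first, all others follow willingly, and the total waste is $1$.

The stationary state is given by the recursion
\begin{equation}\label{eq:rec}
\Phi_0=0,\qquad \Phi_k=\min_{j<k}\bigl[\Phi_j+U(j,k)\bigr]-D(k-1,k).
\end{equation}
We put $I_k=\Phi_k-\min_j\Phi_j$.

\begin{theorem}[Stationary state]\label{th:stat}
(a) For every fixed population, as $\beta\to\infty$,
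\[
-\frac1{\beta N}\ln\Pst(n=x_k)=I_k+o(1)\qquad\text{for }k\le N_+ .
\]
For $k>N_+$, the left side is at least $I_k-o(1)$, and $I_k>0$.

(b) The same estimates hold in the joint limit, uniformly in $k$. If $\liminf I_{k_p}>0$ for all $p\ne p_0$, then $n\to e_{p_0}$ in probability under $\Pst$.
\end{theorem}

We now turn to the order of adoption. Take a regular sequence with $q\ge1$ whose law $g$ has a density. The limiting shortage $H(x)=x-G(x)$ is positive on $(0,e_1)$. We assume that it has a \emph{single peak}: it increases strictly on $[0,\hat x]$ and decreases strictly on $[\hat x,e_1]$. Each $x\in[0,e_1]$ then has a mirror point $\bar x$ on the other side of $\hat x$, defined by $H(\bar x)=H(x)$.

The \emph{mirror law} $\mu_*$ is the law of the pair $(X,Y)$, where $X$ is uniform on $[0,e_1]$ and
\begin{equation}\label{eq:mirror}
Y=\begin{cases}\bar X&\text{with probability }H'(X)_+,\\ X&\text{otherwise.}\end{cases}
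\end{equation}
The associated barrier is
\begin{equation}\label{eq:Ustar}
U_*=\int_0^{\hat x}\Bigl(1-\frac{x}{\bar x}\Bigr)H'(x)\,dx>0 .
\end{equation}

Start the process from universal free-riding. For a small $\eta>0$, let $\tau$ be the first time that $n\ge e_1-\eta$. The \emph{final ascent} is the part of the trajectory from the last exit from $\{n\le\eta\}$ until $\tau$. Rank the agents in the order in which they first cooperate during the final ascent, putting those who already cooperate at its start first, in any order. Let $\mu$ be the empirical law of (rank$/N$, threshold) for the first $\lceil(e_1-\eta)N\rceil$ agents. We measure distances between laws with any metric for weak convergence on $[0,1]\times[0,\infty]$.

\begin{theorem}[Order of adoption]\label{th:order}
Consider a regular sequence with $q\ge1$, a density and a single peak. For every $\delta>0$ and all sufficiently small $\eta$, with probability tending to one in the joint limit,
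\[
\operatorname{dist}(\mu,\mu_*)\le\delta
\qquad\text{and}\qquad
\Bigl|\frac{\ln\tau}{\beta N}-U_*\Bigr|\le\delta .
\]
\end{theorem}

There are thus two kinds of adopters. Followers join at their own thresholds. Pioneers join ahead of their thresholds, and they do so in order of \emph{increasing} sensitivity, starting with the least sensitive members of the critical mass.

The uniform law used in Ref.~\cite{tss} has a single peak whenever it has a tipping point, and $\hat x$ is then the lowest threshold (Sec.~\ref{sec:driving}). In the limit, all adopters up to level $\hat x$ are pioneers. The most sensitive agents join only after them.

Diversity makes it possible to choose a cheap order, but it also supplies insensitive agents who can start a collapse. To compare the two effects, let
\[
M_k=\frac1N\sum_{i\le k}(t_i-x_{i-1}),\qquad \Theta_+=\frac1N\sum_i(\theta_i)_+ .
\]
Up to sign and scale, $M$ is the weighted potential of the game along the states $S_k$. Minimizing it is Maxwell's equal-area rule.

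\begin{theorem}[Limit on the benefit of diversity]\label{th:maxwell}
For every population, no minimizer of $\Phi$ exceeds the largest minimizer of $M$. In particular, if
\[
\alpha\Theta_+<\frac{2N}{N-1},
\]
then $\Pst(n=0)\to1$ as $\beta\to\infty$. For a regular sequence with $\alpha\int\theta_+\,dg<2$, we have $n\to0$ in probability under $\Pst$ in the joint limit.
\end{theorem}

By Eq.~(\ref{eq:hom}), the bound is sharp. Among all populations without contrarians and with a given mean, the homogeneous one needs the weakest norm. Reference~\cite{tss} observed numerically, for uniform laws, that diversity by itself does not promote cooperation. Theorem~\ref{th:maxwell} is a long-run, low-noise counterpart for every distribution.

\subsection{Dynamics under driving}

Let $g$ be uniform on $[\Theta-b,\Theta+b]$, with $\Theta,b>0$. Its standard deviation is $\Delta\theta=b/\sqrt3$, and it includes contrarians when $b>\Theta$. Let the norm be a square wave of period $T$ with values $\alpha\pm\Delta\alpha$. As in Ref.~\cite{tss}, we measure the response by
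\[
R=4\,\bigl|\langle n(s)\,e^{2\pi is/T}\rangle_s\bigr|^2/\Delta\alpha^2,
\]
where the brackets denote the time average. We take the adiabatic limit $T\to\infty$ first, and then the joint limit. We call $b$ \emph{resonant} if the resulting $R$ is unbounded as $\Delta\alpha\to0$.

Let $y_*$ be the unique root in $(0,\frac12)$ of
\begin{equation}\label{eq:ystar}
\frac{y(3-2y)}{6(1-y)}+y+\ln(1-y)=\frac{(1-2y)^3}{6y(1-y)},
\end{equation}
and let $K_*=1/[y_*(1-y_*)]>4$. Numerically, $y_*\approx0.2553$ and $K_*\approx5.26$.

\begin{theorem}[Resonance]\label{th:res}
For the uniform law there is a continuous function $\alpha_c(b)$ such that, in the joint limit, the stationary $n$ tends to $0$ for $\alpha<\alpha_c$ and to the largest equilibrium, which is positive, for $\alpha>\alpha_c$. It satisfies $\alpha_c(0+)=2/\Theta$ and
\begin{equation}\label{eq:ac}
\alpha_c(b)=\frac{2K_*b}{(\Theta+b)^2}\qquad\text{for }b\ge\frac{1-y_*}{1+y_*}\,\Theta .
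\end{equation}
A value $b$ is resonant if and only if $\alpha_c(b)=\alpha$, and $R$ then grows as $\Delta\alpha^{-2}$. Moreover:
\begin{itemize}
\item If $\alpha\Theta<2$, there is exactly one resonant value, and it has $b>\Theta$.
\item If $2<\alpha\Theta<K_*/2$, there is exactly one with $b>\Theta$ and at least one with $b<\Theta$.
\end{itemize}
\end{theorem}

For all $b$, the value $\alpha_c$ is the root of an explicit equation, $U_*=D_*$ in Eqs.~(\ref{eq:Uunif}) and (\ref{eq:Dunif}).

\section{Analytical approach}\label{sec:proofs}

\subsection{Dynamics without driving}

\subsubsection{Cheapest paths}

Write $C(j,k)=U(j,k)$ for $j\le k$ and $C(j,k)=D(k,j)$ for $j>k$.

\begin{lemma}\label{lem:paths}
Every path from $S_j$ to a state with $k$ cooperators contains $|k-j|$ moves of total waste at least $NC(j,k)$. If $j,k\le N_+$, some path from $S_j$ to $S_k$, in which no agent moves twice, has total waste $NC(j,k)$. The cost $U(j,k)$ is nondecreasing in $k$ and nonincreasing in $j$.
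\end{lemma}

\begin{proof}
Let $k>j$. Number the agents outside $S_j$ by $l=j,j+1,\dots$ in the order in which they first join. Number $l$ sees at most $l$ cooperators, so she wastes at least $(1-x_l/t)_+$, where $t$ is her threshold. Replacing the first $k-j$ of these agents by $j+1,\dots,k$, in the same order of sensitivity, does not raise any threshold. This gives the bound $NU(j,k)$. The argument also applies if the initial cooperators form a subset of $S_j$.

Let $k<j$. Number the members of $S_j$ by $l=j-1,j-2,\dots$ in the order in which they first leave. Number $l$ sees at least $l$ other cooperators and wastes at least $(x_l/t-1)_+$. On $x,a\ge0$, the function $(xa-1)_+$ is nondecreasing in $a$, and so is its $x$-derivative. The sum is therefore least when the agents $j,j-1,\dots,k+1$ leave in this order, which gives $ND(k,j)$.

When no contrarian moves, the orders just described attain the bounds. For the last claim, replace negative sensitivities by zero, which does not change $U$. An optimal path from $S_j$ to $S_k$ passes through level $k-1$ and starts inside $S_{j+1}$, so the lower bounds apply to it.
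\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
We use uncrossing and layering \cite{aggarwal,boerma}. For $u<u'\le v<v'$, replacing $[u,v)$ and $[u',v')$ by their union and their intersection lowers the total price by
\begin{equation}\label{eq:uncross}
(u'-u)\Bigl(\frac1v-\frac1{v'}\Bigr)>0 .
\end{equation}

For an order $\rho$, the sum in Eq.~(\ref{eq:U}) is the price of the nonempty intervals $[x_l,t_{\rho(l)})$. They cover each $x$ at least $H_{jk}(x)$ times. Repeated uncrossing preserves these multiplicities. It terminates, because the price decreases and the endpoints admit finitely many pairings. Any two of the resulting intervals are nested or disjoint, and those at nesting depth $h$ cover $\{H_{jk}\ge h\}$. This proves ``$\ge$''.

For the converse, first pair any level and threshold that coincide, at no cost. Regard $H_{jk}$ as a walk from $0$ to $0$, with a step up at each remaining level and a step down at each remaining threshold, including $\infty$. We pair the steps between heights $h-1$ and $h$ among themselves. For $h\le0$, each threshold is followed by a higher level, and pairing the two is free.

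For $h\ge1$, these steps are the endpoints $u_1<v_1<u_2<\cdots$ of the components of $\{H_{jk}\ge h\}$. Merging intervals that overlap or touch does not raise the price of a cover, and neither does shrinking them. An optimal cover thus consists of hulls $[u_a,v_{a'})$ of groups of consecutive components. In each group, give level $u_a$ to the agent with threshold $v_{a'}$. For $a\le s<a'$, give level $u_{s+1}$ to the agent with threshold $v_s$, at no cost. The layer then costs exactly $\kappa(\{H_{jk}\ge h\})$.
\end{proof}

\subsubsection{Probability estimates}

We treat the two limits together. For a fixed population, put $q=N_+$ and $k_p=p$, and take $0<\eta<1/N$. For a regular sequence, keep the earlier $q$ and $k_p$, and take any small $\eta>0$.

Let $B_p$ be the set of states that differ from $S_{k_p}$ in at most $\eta N$ agents, and let $B=\bigcup_pB_p$. All estimates below are for sufficiently large $\beta$ and, along a regular sequence, sufficiently large $N$. These two requirements depend on $\eta$ but not on each other. The sets $B_p$ are then disjoint. Every waste is at most $\Lambda=1+\alpha\sup|\theta_i|$.

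For a time interval, let $W$ be $1/N$ times the sum of $(w-\eta)_+$ over the wastes $w$ of the moves made in it.

\begin{lemma}\label{lem:prob}
There is $\gamma>0$, independent of $\beta$ and, along a regular sequence, of $N$, such that the following hold from every initial state.
\begin{enumerate}
\item[(i)] $\mathbb P(W[0,L]\ge y)\le\exp(NLe^{-\beta\eta}-\beta Ny)$.
\item[(ii)] The probability of avoiding $B$ during $[0,L]$ is at most $e^{N-\gamma NL}$. Also, $\Pst(B)\to1$.
\item[(iii)] Consider a path from the initial state, of total waste $Ny$, made of two parts in each of which no agent moves twice. With probability at least $e^{-\beta N(y+3\Lambda\eta)}$, the process is at the end of this path throughout $[\frac12,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For each of the $N$ possible moves, the rate times $e^{\beta(w-\eta)_+}-1$ is at most $e^{-\beta\eta}$. Hence $\exp(\beta NW[0,s]-Nse^{-\beta\eta})$ is a supermartingale, and Markov's inequality applies.

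(ii) Let $\tilde t_i=\min(t_i,2)$ and, for a state with $k$ cooperators,
\[
V(\sigma)=\frac12\sum_i\tilde t_i\sigma_i-\frac{k(k-1)}{4N}\in[-N/4,N].
\]
When $i$ joins $l$ others, $V$ changes by $(\tilde t_i-x_l)/2\in[-1,1]$. When she leaves them, it changes by the opposite amount. A move that raises $V$ by $v$ has waste at least $2v/\tilde t_i\ge v$. A move that lowers $V$ has no waste. Let $Q(\sigma)$ be the sum of the decreases of $V$ over all moves that lower it. Since $ve^{-\beta v}\le1/\beta$, the generator satisfies
\begin{equation}\label{eq:drift}
\mathcal LV\le N/\beta-Q/2 .
\end{equation}

We claim that $Q\ge\gamma_0N$ outside $B$, for some $\gamma_0\in(0,1]$. For a fixed population, $Q=0$ means that cooperators have $\tilde t_i\le x_{k-1}$ and free-riders have $\tilde t_i\ge x_k$. The state is then $S_k$ with $k\le N_+$, and the claim follows by finiteness.

For a regular sequence, suppose that there are states outside $B$ with $N\to\infty$, $Q/N\to0$ and $n\to x$. For each $\epsilon>0$, all but $o(N)$ agents with $t_i\le x-\epsilon$ cooperate, and all but $o(N)$ agents with $t_i>x+\epsilon$ free-ride. As $G$ is continuous, the set of cooperators differs from $\{i:t_i\le x\}$ by $o(N)$ agents. Thus $x=G(x)$ and the states eventually belong to $B$, a contradiction.

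Take $\lambda=\gamma_0/8$ and $\beta\ge8/\gamma_0$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we find outside $B$ that
\[
\mathcal Le^{\lambda V}\le(\lambda\mathcal LV+\lambda^2N)\,e^{\lambda V}\le-\gamma Ne^{\lambda V},\qquad\gamma=\gamma_0^2/32 .
\]
So $e^{\lambda V+\gamma Ns}$, stopped on $B$, is a supermartingale. The range of $\lambda V$ has length less than $N$, which gives the first assertion. Averaging Eq.~(\ref{eq:drift}) under $\Pst$ gives $1-\Pst(B)\le2/(\beta\gamma_0)$.

(iii) Cut each part into at most $m=\lceil1/\eta\rceil$ batches of at most $\lceil\eta N\rceil$ consecutive moves. Give the batches successive time intervals of length $1/(4m)$. With probability at least $e^{-N}(4m)^{-2N}$, each agent of a batch revises once in its interval, and no other revision occurs in $[0,1]$. Reordering the moves within a batch changes the level seen by an agent by less than $\eta$, and her waste by at most $\Lambda\eta$. Given the clocks, all prescribed moves are therefore made with probability at least $2^{-2N}e^{-\beta N(y+2\Lambda\eta)}$. For large $\beta$, the product of the factors that do not involve $\beta$ exceeds $e^{-\beta N\Lambda\eta}$.
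\end{proof}

\subsubsection{Stationary state}

\begin{proof}[Proof of Theorem~\ref{th:stat}]
We use an embedded chain, as in Freidlin--Wentzell theory \cite{fw}. Let $\zeta$ be the first time $s\ge1$ at which the process is in $B$. Let $\nu$ be the invariant law of the chain $\sigma(0)\mapsto\sigma(\zeta)$ on $B$, and let $Z_k$ be the time spent at $n=x_k$ before $\zeta$. Lemma~\ref{lem:prob}(ii) gives $1\le\mathbb E\zeta\le1+2/\gamma$. By Dynkin's formula, $\mathbb E_\nu\int_0^\zeta\mathcal Lf\,ds=0$ for all $f$, so
\begin{equation}\label{eq:occ}
\Pst(n=x_k)=\mathbb E_\nu Z_k/\mathbb E_\nu\zeta .
\end{equation}

Write $\ex{X}=-(\beta N)^{-1}\ln X$. The constants in $O(\eta)$ will depend only on $\Lambda$ and $q$. From any state in $B_p$,
\begin{align}
\ex{\mathbb P(\sigma(\zeta)\in B_r)}&=C(k_p,k_r)+O(\eta),\label{eq:trans}\\
\ex{\mathbb EZ_k}&\ge C(k_p,k)-O(\eta),\label{eq:time}
\end{align}
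and the second estimate is an equality up to $O(\eta)$ if $k\le N_+$.

To bound the probability and the expectation from below, apply Lemma~\ref{lem:prob}(iii) to a path that goes directly to $S_{k_p}$ and then follows Lemma~\ref{lem:paths}. To bound them from above, note that times beyond $\beta^2+1$ contribute at most a constant times $e^{N-\gamma N\beta^2}$. This is negligible, because $C\le\Lambda$. A trajectory that reaches its target earlier can be extended by at most $\eta N$ moves at each end to a path covered by Lemma~\ref{lem:paths}. It therefore has $W[0,\beta^2+1]\ge C-(2\Lambda+1)\eta$, and Lemma~\ref{lem:prob}(i) applies.

Let $\phi_p=\ex{\nu(B_p)}$. Then $\min_p\phi_p=O(\eta)$, and invariance gives
\begin{equation}\label{eq:lip}
\phi_r\le\phi_p+C(k_p,k_r)+O(\eta).
\end{equation}
The probability fluxes between $B_0\cup\dots\cup B_{r-1}$ and the rest of $B$ are equal. By Eq.~(\ref{eq:trans}), minimizing over $p$ and $s$,
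\[
\min_{p<r\le s}\bigl[\phi_p+U(k_p,k_s)\bigr]=\min_{p<r\le s}\bigl[\phi_s+D(k_p,k_s)\bigr]+O(\eta).
\]
On the left we may take $s=r$, since $U$ is monotone. On the right we may take $p=r-1$ and $s=r$, by Eq.~(\ref{eq:lip}) and the additivity of $D$. Induction on $r$ now gives $\phi_r=J_r+O(\eta)$, where
\begin{equation}\label{eq:J}
J_r=\min_{p<r}\bigl[J_p+U(k_p,k_r)\bigr]-D(k_{r-1},k_r),\qquad\min_rJ_r=0 .
\end{equation}
The numbers $J_r$ depend on neither $\beta$ nor $\eta$. Equations~(\ref{eq:occ}) and (\ref{eq:time}) yield
\begin{equation}\label{eq:Ihat}
\ex{\Pst(n=x_k)}\ge\hat I_k-O(\eta),\qquad\hat I_k=\min_p\bigl[J_p+C(k_p,k)\bigr],
\end{equation}
with equality up to $O(\eta)$ for $k\le N_+$. By Eq.~(\ref{eq:lip}), $\hat I_{k_p}=J_p+O(\eta)$.

(a) If $t_k=\infty$, then $D(k-1,k)=0$ and $U(j,k)\ge1/N$ for $j<k$, so $I_k>0$. Thus $\Phi$ attains its minimum at some $k\le N_+$. Comparing Eqs.~(\ref{eq:rec}) and (\ref{eq:J}) gives $J_k=I_k$ for $k\le N_+$. For $k>N_+$, Eq.~(\ref{eq:rec}) gives $\hat I_k\ge I_k$. Let $\beta\to\infty$ and then $\eta\to0$.

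(b) Both $I$ and $\hat I$ depend only on the thresholds. To compare them, replace negative sensitivities by zero. The sequence remains regular, and Eq.~(\ref{eq:Ihat}) becomes an equality up to $O(\eta)$ for every $k$. Fix a large $N$, let $\beta\to\infty$ and use (a). This gives $\hat I_k=I_k+O(\eta)$ uniformly in $k$, which proves the estimates. It also gives
\begin{equation}\label{eq:IJ}
I_{k_p}=J_p+o(1).
\end{equation}
Equation~(\ref{eq:lip}), applied to the same modified population in case (a), shows that $|I_k-I_{k-1}|\le\Lambda/N$. If $\liminf I_{k_p}>0$, it follows that $\Pst(B_p)\to0$ for small $\eta$. Since $\Pst(B)\to1$, the last claim follows.
\end{proof}

\subsubsection{Order of adoption}

\begin{proof}[Proof of Theorem~\ref{th:order}]
\emph{Step 1: the mirror law is the unique cheapest order.} Thresholds lie in the compact space $[1/\Lambda,\infty]$. Let $\mathcal M$ be the set of measures on $[0,e_1]\times[1/\Lambda,\infty]$ whose first marginal is Lebesgue measure and whose second marginal is at most the limiting law of the thresholds. The cost of $m\in\mathcal M$ is $\int(1-x/t)_+\,dm$.

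The measure $e_1\mu_*$ has cost $U_*$. Its second marginal is $dx-dH=dG$ on both sides of $\hat x$, because the mirror map carries $dH$ on $[0,\hat x]$ to $-dH$ on $[\hat x,e_1]$. Thus it belongs to $\mathcal M$.

Define a continuous function $\psi$ by $\psi(0)=0$ and
\[
\psi'(u)=\frac1{\bar u}\ \text{ on }(0,\hat x),\qquad
\psi'(u)=\frac{\bar u}{u^2}\ \text{ on }(\hat x,e_1),\qquad
\psi'(u)=0\ \text{ for }u>e_1 .
\]
For $x<\hat x$, integration by parts gives
\[
\int_{\hat x}^{\bar x}\frac{\bar u}{u^2}\,du=1-\frac x{\bar x}-\int_x^{\hat x}\frac{du}{\bar u},
\]
that is, $\psi(\bar x)-\psi(x)=1-x/\bar x$. For $0<x<e_1$, consider
\[
f(x,t)=(1-x/t)_+-\psi(t)+\psi(x),
\]
which vanishes at $t=x$. There are four other cases.
\begin{itemize}
\item If $t<x$, then $f>0$, since $\psi$ increases strictly on $[0,e_1]$.
\item If $x<t\le\hat x$, then $\psi'<1/t$ on $(x,t)$, so $f>0$.
\item If $\hat x\le x<t$, then $\partial_tf=x/t^2-\psi'(t)>0$, so $f>0$.
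\item If $x<\hat x<t$, then $\partial_tf$ equals $(x-\bar t)/t^2$ below $e_1$ and $x/t^2$ above it. Hence $f$ has a strict minimum at $t=\bar x$, where it vanishes.
\end{itemize}

The cost of $m$ equals $\int f\,dm+\int\psi(t)\,dm-\int_0^{e_1}\psi\,dx$. The second marginal has mass $e_1=G(e_1)$ and $\psi$ is nondecreasing, so the middle term is at least $\int_0^{e_1}\psi\,dG$. Therefore $e_1\mu_*$ is a minimizer.

Any minimizer is carried by $\{f=0\}$. Its second marginal is then carried by $[0,e_1]$, and must equal $dG$ there. Thresholds below $\hat x$ can lie only on the diagonal, where they take the mass $dG$. The remaining mass $dH$ of the levels below $\hat x$ must go to the mirror points, and levels above $\hat x$ lie on the diagonal. The minimizer is thus unique.

\emph{Step 2: finite lists.} Let $k=\lceil(e_1-\eta)N\rceil$. Give a list of distinct agents $i_0,\dots,i_{k-1}$ the cost $N^{-1}\sum_l(1-x_l/t_{i_l})_+$. As $\eta\to0$ and $N\to\infty$, every limit point of the measures $N^{-1}\sum_l\delta_{(x_l,t_{i_l})}$ belongs to $\mathcal M$. The cost is continuous. By compactness and Step 1, there is a positive $\epsilon<\min(\delta,U_*)/4$ such that, for small $\eta$ and large $N$:
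\begin{itemize}
\item every list costs at least $U_*-\epsilon$;
\item every list of cost at most $U_*+3\epsilon$ has its empirical law within $\delta$ of $\mu_*$.
\end{itemize}
We also have
\begin{equation}\label{eq:limits}
U(0,k_1)\to U_*,\qquad D(0,k_1)\to0 .
\end{equation}
Indeed, by Birkhoff's theorem $U(0,k_1)$ is an optimal transport cost. For a continuous cost function on a compact space, such costs converge when the marginals do. For the second limit, $G(x)\le x$ on $[0,e_1]$ implies $t_{\lceil xN\rceil}\ge x-o(1)$ for $0<x<e_1$, and bounded convergence applies.

\emph{Step 3: the trajectory.} We use Lemma~\ref{lem:prob} with $\eta/2$ in place of $\eta$, and take $\eta$ small compared with $\epsilon/\Lambda$. From any state with fewer than $k$ cooperators, let them leave in order of increasing sensitivity. This wastes at most $ND(0,k_1)$. Then follow an optimal path from $S_0$ to $S_{k_1}$. By Eq.~(\ref{eq:limits}) and Lemma~\ref{lem:prob}(iii), each unit of time gives a probability at least $e^{-\beta N(U_*+\epsilon/2)}$ of reaching $k$ cooperators. Thus $\tau\le\tau_+=e^{\beta N(U_*+\epsilon)}$ with probability tending to one.

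Now take union bounds over integer times $s$ in Lemma~\ref{lem:prob}(i) and (ii). With probability tending to one:
\begin{itemize}
\item every interval $[s,s+\beta^2]$ with $s\le\tau_+$ contains a visit to $B$;
\item $W[s,s+\beta^2+2]<U_*+2\epsilon$ for all $s\le\tau_+$;
\item $W[s,s+\beta^2+2]<U_*-2\epsilon$ for all $s\le e^{\beta N(U_*-3\epsilon)}$.
\end{itemize}
The final ascent avoids $B$ until $\tau$. It therefore lasts at most $\beta^2+1$ and lies in one interval $[s,s+\beta^2+2]$.

Apart from the first $\eta N$ agents, the agent with $l$ predecessors in the ranking joins during the ascent and sees at most $l$ cooperators. The list of the first $k$ agents thus costs at most $W+2\eta\le W+\epsilon$. This is less than $U_*+3\epsilon$, so $\operatorname{dist}(\mu,\mu_*)\le\delta$. The cost is also at least $U_*-\epsilon$. Hence $W\ge U_*-2\epsilon$, which forces $\tau\ge s>e^{\beta N(U_*-3\epsilon)}$.
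\end{proof}

\subsubsection{Comparison with the homogeneous population}

\begin{proof}[Proof of Theorem~\ref{th:maxwell}]
Let $j<k$ and $t_k<\infty$, and take an optimal order $\rho$ in Eq.~(\ref{eq:U}). All thresholds involved are at most $t_k$, so
\[
t_k\,NU(j,k)\ge\sum_l(t_{\rho(l)}-x_l)_+=N(M_k-M_j)+\sum_l(x_l-t_{\rho(l)})_+ .
\]
The term $l=k-1$ of the last sum is at least $(x_{k-1}-t_k)_+$. Therefore
\begin{equation}\label{eq:block}
U(j,k)-D(k-1,k)\ge(M_k-M_j)/t_k .
\end{equation}

Let $m$ be the largest minimizer of $M$, and let $k>m$. We have already seen that $I_k>0$ if $t_k=\infty$, so assume $t_k<\infty$. Unwinding Eq.~(\ref{eq:rec}) gives indices $j=l_0\le m<l_1<\dots<l_r=k$ with
\[
\Phi_k-\Phi_j=\sum_{s=1}^r\bigl[U(l_{s-1},l_s)-D(l_s-1,l_s)\bigr].
\]
By Lemma~\ref{lem:paths}, replacing $l_0$ by $m$ does not increase the sum. Apply Eq.~(\ref{eq:block}) and sum by parts:
\begin{align}
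\Phi_k-\Phi_j&\ge\sum_{s=1}^{r-1}\Bigl(\frac1{t_{l_s}}-\frac1{t_{l_{s+1}}}\Bigr)(M_{l_s}-M_m)+\frac{M_k-M_m}{t_k}\nonumber\\
&\ge\frac{M_k-M_m}{t_k}>0 .\label{eq:abel}
\end{align}
So $k$ does not minimize $\Phi$.

If $\Theta_+=0$, then $m=0$. Otherwise the Cauchy--Schwarz inequality gives $\sum_{i\le k}t_i\ge k^2/(N\alpha\Theta_+)$, and hence
\[
M_k\ge x_k^2\Bigl(\frac1{\alpha\Theta_+}-\frac{k-1}{2k}\Bigr).
\]
If $\alpha\Theta_+<2N/(N-1)$, this is positive for all $k\ge1$. Then $m=0$, and Theorem~\ref{th:stat}(a) gives $\Pst(n=0)\to1$.

For a regular sequence with $\alpha\int\theta_+dg<2$, the same bound gives $m=0$ for large $N$ and $\liminf M_{k_p}>0$ for $p\ge1$. Since $t_{k_p}\le1$, Eq.~(\ref{eq:abel}) gives $I_{k_p}\ge M_{k_p}$. Theorem~\ref{th:stat}(b) completes the proof.
\end{proof}

\subsection{Adiabatic dynamics with driving}\label{sec:driving}

\begin{proof}[Proof of Theorem~\ref{th:res}]
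Put
\[
A=\Theta+b,\qquad\ell=\frac A{2b},\qquad K=\frac{\alpha A^2}{2b},\qquad z_0=\frac{\Theta-b}{A}.
\]
An agent of sensitivity $Az$, with $z_0\le z\le1$, is preceded by a fraction $x=\ell(1-z)$ of more sensitive agents. At this level her gain from cooperating is $Kz(1-z)-1$. Let $\alpha_0$ be the value of $\alpha$ at which the maximum of this gain over $[z_0,1]$ is zero.

For $\alpha<\alpha_0$ the only equilibrium is $0$, and $n\to0$. For $\alpha\ge\alpha_0$, let $y\le\frac12$ solve $Ky(1-y)=1$. The positive equilibria are
\[
e_1=\ell y,\qquad e_2=\ell\,[1-\max(y,z_0)],
\]
and they coincide only at $\alpha_0$.

We have $H(x)=x$ up to the lowest threshold $\hat x=1/(\alpha A)$. On $[\hat x,e_1]$, the function $H(x)=x-\ell+\ell/(\alpha Ax)$ is convex, and it is positive until it vanishes at $e_1$. It is therefore strictly decreasing, and $H$ has a single peak.

In Eq.~(\ref{eq:Ustar}), substitute $\bar x=1/(\alpha Az)$. Then $x=H(\bar x)=\ell[1/(Kz)-1+z]$ and $1-x/\bar x=Kz(1-z)$, so
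\begin{equation}\label{eq:Uunif}
U_*=\ell\int_{1-y}^1(1-z)\Bigl(Kz-\frac1z\Bigr)dz=\ell\Bigl[\frac{y(3-2y)}{6(1-y)}+y+\ln(1-y)\Bigr].
\end{equation}
Equations~(\ref{eq:J}) and (\ref{eq:limits}) give $J_1-J_0\to U_*>0$. In particular, $n\to0$ at $\alpha=\alpha_0$.

Let $\alpha>\alpha_0$. Since $G(x)>x$ on $(e_1,e_2)$, adoption in order of decreasing sensitivity shows that $U(k_1,k_2)\to0$. Moreover, $D(k_1,k_2)$ tends to
\begin{equation}\label{eq:Dunif}
D_*=\ell\int_{z_0}^1\bigl(Kz(1-z)-1\bigr)_+\,dz .
\end{equation}
As $U(0,k_2)\ge U(0,k_1)$, Eq.~(\ref{eq:J}) gives $J_2-J_0\to U_*-D_*$. By Eq.~(\ref{eq:IJ}) and Theorem~\ref{th:stat}(b), $n\to0$ if $U_*>D_*$, and $n\to e_2$ if $U_*<D_*$.

The bracket in Eq.~(\ref{eq:Uunif}) vanishes at $y=0$ and has derivative $(1-2y)(3-4y)/[6(1-y)^2]$. As $\alpha$ increases from $\alpha_0$, $U_*$ therefore decreases strictly to $0$, while $D_*$ increases from $0$ to $\infty$. They cross at a unique $\alpha_c>\alpha_0$. Both are jointly continuous in $(\alpha,b)$, so $\alpha_c$ is continuous.

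As $b\to0$ with $\alpha\Theta>1$ fixed, $U_*\to1/(2\alpha\Theta)$ and $D_*\to(\alpha\Theta-1)^2/(2\alpha\Theta)$. Hence $\alpha_c(0+)=2/\Theta$. If $z_0\le y$, then $D_*/\ell$ is the right side of Eq.~(\ref{eq:ystar}), which decreases from $\infty$ to $0$ on $(0,\frac12)$. So $y_*$ exists and is unique, and the crossing occurs at $K=K_*$ whenever $z_0\le y_*$. This is Eq.~(\ref{eq:ac}).

For fixed $N$ and $\beta$, the chain is finite and irreducible. As $T\to\infty$, its mean becomes a square wave between the two stationary means. Write $n_\infty$ for their joint limit. For $\alpha\pm\Delta\alpha\ne\alpha_c$, the first Fourier coefficient of this wave gives
\[
R=\frac{\bigl[n_\infty(\alpha+\Delta\alpha)-n_\infty(\alpha-\Delta\alpha)\bigr]^2}{\pi^2\Delta\alpha^2}.
\]
The function $n_\infty$ jumps at $\alpha_c$. It is locally Lipschitz elsewhere, because $K>4$ for $\alpha>\alpha_0$. This proves the criterion for resonance.

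Finally, on $b\ge\Theta$, Eq.~(\ref{eq:ac}) decreases strictly from $K_*/(2\Theta)$ to $0$. On $0<b\le\Theta$, the continuous function $\alpha_c$ goes from $2/\Theta$ to $K_*/(2\Theta)$, and Theorem~\ref{th:maxwell} shows that it is never below $2/\Theta$. The two counts follow.
\end{proof}

\section{Discussion and conclusion}\label{sec:discussion}

We have solved the low-noise logit dynamics of a population with diverse sensitivities to a social norm. Its cheapest paths treat the rise and the fall of cooperation differently. The fall follows the threshold order, with the least sensitive cooperator leaving first. Under the assumptions of Theorem~\ref{th:order}, the rise is started by the least sensitive members of the critical mass. An observer who inferred commitment to the norm from early adoption would rank the pioneers in the wrong order.

The effect comes from the fact that sensitivity multiplies the social pressure. With heterogeneous costs, the waste of joining is a convex function of the gap between threshold and level, and the usual order is optimal. The deterministic rate equations cannot show the effect either. Started from universal free-riding, they keep every group at least as cooperative as any less sensitive one.

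The solution also clarifies the role of contrarians at low noise. For $\alpha\Theta<2$, the uniform law is resonant only when it is wide enough to include them, which recalls an observation of Ref.~\cite{tss}. Yet Eq.~(\ref{eq:rec}) is unchanged if they are replaced by agents who ignore the norm. The resonance is due to the highly sensitive agents that accompany them when the mean is held fixed.

Our results concern low noise and, for driving, periods longer than the exponentially long transition times. The simulations of Ref.~\cite{tss} use moderate noise and much shorter periods, so Theorem~\ref{th:res} does not predict the position of their peaks. The order of adoption at moderate noise, and under the replicator dynamics, remains open.

\end{document}
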